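\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\INN}{\mathrm{INN}_{\mathcal{H}\text{-}\mathrm{NODE}}}
\newcommand{\Lip}{\operatorname{Lip}(\R^d)}
\newcommand{\Int}{\operatorname{int}}

\title{Universal Approximation Property of Neural Ordinary\\ Differential Equations on General Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertible networks built from neural ordinary differential equations (NODEs) are known to approximate, uniformly on compact sets, every diffeomorphism whose domain is diffeomorphic to $\R^d$. We study how far this assumption on the domain can be relaxed. In three dimensions, the vanishing of $H^1(U;\Z)$ and $H_2(U;\Z)$ suffices, and no weaker condition on the homology groups of the domain $U$ does. The proof establishes a Schoenflies theorem for open sets: every smooth embedding of such a domain into $\R^3$ agrees on each compact set with a global diffeomorphism, however wild the domain is. On an arbitrary domain of $\R^3$, we characterize the approximable diffeomorphisms by their action on links and closed surfaces. In four dimensions, we construct a diffeomorphism that NODEs cannot approximate although its domain is homeomorphic to $\R^4$. Altogether, $\sup$-universality holds on all contractible domains exactly when $d\le 3$, and on all domains homeomorphic to $\R^d$ exactly when $d\ne4$.
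\end{abstract}

\section{Introduction}
A \emph{neural ordinary differential equation} (NODE) \cite{Chen} moves its input along a trainable vector field. The resulting map is invertible by construction, which makes NODEs a standard component of invertible neural networks (INNs). Such a network deforms the whole of $\R^d$. The map to be learned, in contrast, is often defined only on a region $U\subset\R^d$.

Teshima et al.\ \cite{Teshima} proved that INNs composed of NODEs approximate every $C^2$-diffeomorphism $f\colon U\to f(U)$ uniformly on compact sets, provided that $U$ is diffeomorphic to $\R^d$. They asked whether this target class can be enlarged. The assumption on $U$ enters at the first step of their proof, where $f$ is replaced on a compact set by a global diffeomorphism. Some assumption is needed: a solid torus can be tied into a knot, and no deformation of space imitates this. The difficulty is that a domain can be contractible and still have compact subsets that lie in no ball inside it. The usual extension argument, which shrinks a ball to a point, is then unavailable.

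We show that the answer depends on the dimension. For $d=3$, a homological condition much weaker than contractibility suffices (Theorem~\ref{thm:main}), and the approximable diffeomorphisms can be characterized on every domain (Theorem~\ref{thm:links}). For $d=4$, even replacing ``diffeomorphic to $\R^4$'' by ``homeomorphic to $\R^4$'' makes the result false (Theorem~\ref{thm:four}). For $d\ge6$, the assumption of \cite{Teshima} is necessary among interiors of compact contractible manifolds (Theorem~\ref{thm:high}).

\section{Preliminaries and goal}
This section fixes the model and the notions of approximation.

\subsection{Neural ordinary differential equations (NODEs)}
Write $\Lip$ for the set of Lipschitz vector fields on $\R^d$. For $v\in\Lip$, let $\psi_v$ be the time-one map of $\dot z=v(z)$.

\begin{definition}[$\INN$; \cite{Teshima}]
For $\mathcal H\subset\Lip$, the model $\INN$ consists of the maps $W\circ\psi_{v_k}\circ\dots\circ\psi_{v_1}$ with $k\ge1$, $v_i\in\mathcal H$, and $W$ an invertible affine map.
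\end{definition}

We assume throughout that every element of $\Lip$ is a locally uniform limit of elements of $\mathcal H$. ReLU networks satisfy this assumption.

\subsection{Goal: universality on a given domain}
A \emph{domain} is a nonempty connected open subset of $\R^d$. No regularity of its boundary is assumed. Smooth means $C^\infty$. Homology and cohomology have integer coefficients.

\begin{definition}[Approximable maps and universal domains]
Let $U$ be a domain and $f\colon U\to\R^d$ a continuous map.
\begin{itemize}
\item $f$ is \emph{approximable} if, for all compact $K\subset U$ and $\varepsilon>0$, some $g\in\INN$ satisfies $\sup_K\|f-g\|<\varepsilon$. The model is \emph{$\sup$-universal} for a class of maps if each member is approximable.
\item $f$ is \emph{extendable} if, for each compact $K\subset U$, some smooth diffeomorphism of $\R^d$ equals $f$ on $K$.
\item $U$ is \emph{universal} if every $C^2$-diffeomorphism from $U$ onto an open subset of $\R^d$ is approximable.
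\end{itemize}
\end{definition}

\begin{fact}[Theorem~1 of \cite{Teshima}]\label{fact:source}
A domain diffeomorphic to $\R^d$ is universal.
\end{fact}

\paragraph{Our goal.}
We want to know which other domains are universal, and which maps remain approximable when the domain is not.

\section{Main results}
The first theorem replaces the assumption of Fact~\ref{fact:source} by a homological one.

\begin{theorem}[Universality in three dimensions]\label{thm:main}
Let $U\subset\R^3$ be a domain.
\begin{enumerate}[(a)]
\item Suppose $H^1(U)=0$ and $H_2(U)=0$. Then every smooth embedding $U\to\R^3$ is extendable, and $\INN$ is $\sup$-universal for all continuous injections $U\to\R^3$.
\item If either group is nonzero, then some domain of $\R^3$ with the same homology groups as $U$ is not universal.
\end{enumerate}
\end{theorem}

The condition $H_2(U)=0$ says that $U$ encloses no cavity. The condition $H^1(U)=0$ says that every circle-valued function on $U$ has a continuous real-valued lift. Both hold for contractible domains, of which $\R^3$ contains uncountably many topological types \cite{McMillan62}, the Whitehead manifold being the best known. They also hold for the complement in $S^3=\R^3\cup\{\infty\}$ of any arc, horned ball or solenoid containing $\infty$. In the last example $H_1(U)\neq0$.

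Next we drop all assumptions on $U$. A closed connected surface $F\subset\R^3$ has an \emph{outer side}, which faces the unbounded component of $\R^3\setminus F$. Links are smooth, ordered and oriented. Since the model contains reflections, it is enough to treat orientation-preserving maps.

\begin{theorem}[Approximable maps on an arbitrary domain]\label{thm:links}
Let $U\subset\R^3$ be a domain and $f\colon U\to\R^3$ an orientation-preserving smooth embedding. The following are equivalent.
\begin{enumerate}[(i)]
\item $f$ is approximable.
\item $f$ is extendable.
\item Every link $L\subset U$ is isotopic in $\R^3$ to $f(L)$, and $f$ takes the outer side of every closed connected smooth surface $F\subset U$ to the outer side of $f(F)$.
\end{enumerate}
\end{theorem}

In four dimensions, there is an obstruction that no topological invariant detects.

\begin{theorem}[Failure on a topological $\R^4$]\label{thm:four}
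There are a domain $U\subset\R^4$ homeomorphic to $\R^4$ and a smooth embedding $f\colon U\to\R^4$ that is not approximable. On each compact subset of $U$, this map agrees with a homeomorphism of $\R^4$.
\end{theorem}

\begin{theorem}[Higher dimensions]\label{thm:high}
For every $d\ge5$, some contractible domain of $\R^d$ is not universal. If $d\ge6$ and a domain $U\subset\R^d$ is diffeomorphic to the interior of a compact contractible smooth manifold, then $U$ is universal if and only if it is diffeomorphic to $\R^d$.
\end{theorem}

For $d\le2$, contractible domains are diffeomorphic to $\R^d$. For $d\ne4$, so are domains homeomorphic to $\R^d$ \cite{Moise,Munkres,Stallings}. We therefore obtain the following.

\begin{corollary}
All contractible domains of $\R^d$ are universal if and only if $d\le3$. All domains of $\R^d$ homeomorphic to $\R^d$ are universal if and only if $d\ne4$.
\end{corollary}

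\paragraph{Proof outline.}
For Theorem~\ref{thm:main}, we work near the complements $X=S^3\setminus U$ and $X'=S^3\setminus f(U)$, although $f$ gives no map between them. The hypothesis $H^1(U)=0$ is used twice. Together with Kneser--Haken finiteness, it shows that $X$ and $X'$ have arbitrarily small handlebody neighborhoods (Lemma~\ref{lem:handlebody}). By obstruction theory, it also shows that $f$ sends loops that contract near $X$ to loops that die in every torsion-free nilpotent quotient of the fundamental group near $X'$ (Lemma~\ref{lem:nilpotent}). Handlebody groups are free, so these quotients detect all their elements. Three interleaved handlebodies then show that $f$ preserves meridians, and Dehn's lemma gives the extension.

For Theorem~\ref{thm:links}, surgery on links reduces the claim to the positivity theorem of Calegari, Freedman and Walker \cite{CFW}. For Theorem~\ref{thm:four}, we embed a compact set $K$ in $S^4$ twice, so that a smooth $2$-sphere links it in one embedding but not in the other. This difference survives uniform perturbation. Results of Casson and Freedman extend both embeddings to a common open set homeomorphic to $\R^4$. Theorem~\ref{thm:high} uses the fundamental group of the complement. The proofs are in Appendices~\ref{app:main}--\ref{app:high}.

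\section{Related work and Discussion}
We compare the results with earlier work in approximation theory and in topology.

\paragraph{Universality of NODEs and other INNs.}
Li et al.\ \cite{Li} obtained $L^p$-universality for continuous maps, where the topology of the domain plays no role. Domains diffeomorphic to $\R^d$ appear for coupling flows in \cite{Coupling} and for Sobolev approximation in \cite{Ishikawa}. More recent work treats maps of the cube \cite{RK}, or asks which vector fields suffice for global diffeomorphisms \cite{CaiTai}. Our proofs use only that $\INN$ and the diffeomorphisms of $\R^d$ have the same closure (Lemma~\ref{lem:closure}). They apply to every architecture with that closure. Since extendability is an exact statement, it also transfers approximation of derivatives from $\R^3$ to the domains of Theorem~\ref{thm:main}(a).

\paragraph{Topological limitations of invertible models.}
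Nested regions \cite{Dupont}, knots \cite{Puthawala} and linking numbers \cite{RenLim} have been used to exhibit maps that invertible models cannot represent. Theorem~\ref{thm:links} is a converse in three dimensions: nesting and link types are the only obstructions.

For $d\neq4$, classical results imply that an embedding is approximable exactly when its restrictions to compact sets extend to homeomorphisms of $\R^d$ (combine \cite{EK} with the smoothing results discussed in \cite{Muller}). This does not tell us when such extensions exist. Donaldson and Sullivan \cite{DS} showed that four-dimensional homeomorphisms need not be limits of diffeomorphisms. In Theorem~\ref{thm:four}, the target is itself a smooth diffeomorphism onto its image.

\paragraph{Open subsets of three-space.}
McMillan \cite{McMillan69} used Haken finiteness to find handlebody neighborhoods of strongly acyclic compact sets. Lemma~\ref{lem:handlebody} adapts his idea to the weaker hypothesis that an inverse limit of homology groups vanishes. Lin \cite{Lin} (see also \cite{Eisermann}) showed that the finite type invariants of a knot in a contractible open $3$-manifold do not depend on an orientation-preserving embedding of the manifold into $\R^3$. Theorem~\ref{thm:main} shows that the knot type itself does not. We know of no earlier source for Theorem~\ref{thm:main}(a), even for contractible domains.

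\paragraph{Universal domains with nonzero cohomology.}
Theorem~\ref{thm:main} is optimal as a condition on homology, but an individual domain can be universal for other reasons. Let $U$ be the complement of a nontrivial smooth knot through $\infty$, let $M\subset U$ be a compact knot exterior, and let $f$ be a smooth embedding of $U$. The torus $f(\partial M)$ bounds a solid torus in $S^3$, necessarily on the side opposite to $f(M)$. By Gordon and Luecke \cite{GL}, $f$ preserves the meridian, so it is extendable. Here $H^1(U)=\Z$.

\paragraph{Corks and contractible manifolds.}
The handle diagram for Theorem~\ref{thm:four} follows the cork modifications of Akbulut and Yasui \cite{AY}. Localizing a cork twist to a topological $\R^4$ is the standard construction of small exotic $\R^4$'s \cite{DF,GS}. We combine them to obtain an obstruction that is stable under uniform limits. Knotted embeddings of compact contractible $4$-manifolds were studied by Lickorish \cite{Lickorish}. The first assertion of Theorem~\ref{thm:high} is a short consequence of Newman's examples \cite{Newman}.

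\section{Conclusion}
The target class of \cite{Teshima} can be enlarged substantially in three dimensions, where we found the optimal homological condition on the domain and characterized the approximable diffeomorphisms on every domain. In all higher dimensions contractibility is insufficient, and in dimension four the smooth structure of the domain matters. We have not characterized the approximable diffeomorphisms in dimension four, and we do not know whether some exotic $\R^4$ inside $\R^4$ is universal. Our arguments give no bounds on the size of the approximating networks.

\clearpage
\appendix
\noindent{\Large\bfseries Appendices}

\medskip\noindent
Table~\ref{tab:notation} lists the notation shared by the proofs. Corners of manifolds are rounded without comment.

\begin{table}[h]
\centering
\caption{Notation.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
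\midrule
$S^d$ & $\R^d\cup\{\infty\}$\\
$U$, $f$ & The domain and the target embedding\\
$X$, $X'$ & The complements of $U$ and $f(U)$ in $S^3$\\
$Y'$ & $f(Y\setminus X)\cup X'$, for a neighborhood $Y$ of $X$\\
$\Int M$, $\partial M$ & Interior and boundary of a manifold $M$\\
$-M$ & $M$ with the opposite orientation\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Section~\ref{app:lemmas} prepares three lemmas, and Section~\ref{app:mainproof} combines them.

\subsection{Lemmas and known facts}\label{app:lemmas}

\begin{lemma}[Reduction to diffeomorphisms]\label{lem:closure}
In every dimension, a map is approximable if and only if it is a locally uniform limit of restrictions of smooth diffeomorphisms of $\R^d$. In particular, extendable maps are approximable.
\end{lemma}
\begin{proof}
Diffeomorphisms of $\R^d$ are approximable by Fact~\ref{fact:source}. Conversely, mollification approximates a Lipschitz field uniformly by smooth fields with no larger Lipschitz constant. By Gr\"onwall's inequality, the time-one maps converge uniformly and have bounded Lipschitz constants. Thus every element of $\INN$ is a uniform limit of smooth diffeomorphisms.
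\end{proof}

A $3$-manifold is \emph{irreducible} if each smooth $2$-sphere in it bounds a ball. A \emph{compressing disk} for a surface $F$ is an embedded disk $D$ such that $D\cap F=\partial D$ is essential in $F$.

\begin{fact}[Classical three-manifold topology \cite{Hempel,Jaco}]\label{fact:classical}
Let $V$ be a compact orientable $3$-manifold. Surfaces below are closed, orientable and contained in $\Int V$.
\begin{enumerate}[(a)]
\item (Alexander) A smooth $2$-sphere in $S^3$ bounds a ball on each side.
\item (Dehn's lemma) Disjoint simple closed curves in $\partial V$ that are null-homotopic in $V$ bound disjoint disks in $V$.
\item (Loop theorem) If a possibly disconnected surface has no compressing disk in $V$, its components are $\pi_1$-injective in $V$.
\item If $V$ is irreducible, a $\pi_1$-injective surface without sphere components can be isotoped off any finite system of disjoint proper disks. Two such disk systems with the same boundary are isotopic relative to $\partial V$.
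\item (Kneser--Haken) If $V$ is irreducible, then among infinitely many disjoint connected $\pi_1$-injective surfaces of positive genus, two cobound a product in $V$.
\end{enumerate}
\end{fact}

\begin{definition}[Full submanifolds]
A compact $3$-dimensional submanifold $N\subset S^3$, possibly empty or disconnected, is \emph{full} if $S^3\setminus N$ is nonempty and connected.
\end{definition}

Every closed connected surface separates $S^3$, so each component of a full submanifold has connected boundary. A full submanifold is irreducible, because its complement lies on one side of any sphere in it. Handlebodies in $S^3$ are full.

Until the end of the proof of Theorem~\ref{thm:main}(a), assume $H^1(U)=0=H_2(U)$ and put $X=S^3\setminus U$. By Alexander duality, $X$ is connected. Since $U$ is exhausted by compact connected submanifolds, $X$ has arbitrarily small full neighborhoods.

\begin{lemma}[Handlebody neighborhoods]\label{lem:handlebody}
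Every neighborhood of $X$ contains a handlebody with $X$ in its interior.
\end{lemma}
\begin{proof}
We work piecewise linearly; the final handlebody can be smoothed. Isotopies of a manifold are supported in its interior.

Let $V$ be a full neighborhood of $X$, and let $N\subset\Int V$ be a compact $3$-dimensional submanifold, possibly empty. Say that $N$ \emph{carries $X$ in $V$} if, for some finite graph $\Gamma\subset\Int V$, an isotopy of $V$ moves $X$ into the interior of a regular neighborhood of $N\cup\Gamma$. Such a neighborhood is a collared copy of $N$ with $0$- and $1$-handles attached. Say that $N$ is \emph{reduced in $V$} if it is full and all components of $\partial N$ have positive genus and are $\pi_1$-injective in $V$. In that case the components of $N$ are also $\pi_1$-injective in $V$, by van Kampen's theorem.

\medskip\noindent
\emph{Step 1. If $N$ carries $X$ in $V$, then so does some reduced $N^*$ such that the image of $H_1(N^*)$ in $H_1(V)$ is contained in that of $H_1(N)$.}

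First compress $\partial N$ in $V$ as long as possible. Each compression attaches a $2$-handle to $N$ or deletes a $1$-handle from it. The process stops because the sum of the squares of the genera decreases. By Fact~\ref{fact:classical}(c), the boundary components are then $\pi_1$-injective. Next add to $N$ all components of $S^3\setminus N$ except the one containing the connected set $S^3\setminus V$. This makes $N$ full and creates no new boundary. Finally delete the components bounded by spheres, which are balls. The result is reduced.

Each operation preserves carrying. If $N$ is enlarged, this follows from uniqueness of regular neighborhoods. If a $1$-handle or a ball is deleted, the old regular neighborhood is still obtained from the new $N$ by attaching handles of index at most one.

No operation enlarges the image in $H_1(V)$. This is clear for deletions and for attaching $2$-handles. When complementary components are added, Alexander duality identifies the induced map on $H_1$ with the restriction of $H^1(S^3\setminus N)$ to one component. That restriction is surjective.

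\medskip\noindent
\emph{Step 2. There is a reduced $N$ carrying $X$ in $V$ with the following property: $H_1(N^*)\to H_1(N)$ is surjective for every reduced $N^*\subset\Int N$ carrying $X$ in $V$.}

A reduced carrier exists, by Step~1 applied to $V$ minus a thin collar. If the claim fails, there are reduced carriers $N_1,N_2,\dots$ with $N_{j+1}\subset\Int N_j$ such that no map $H_1(N_{j+1})\to H_1(N_j)$ is surjective. Choose a component $C_j$ of $N_j$ such that $H_1(C_j)$ is not contained in the image.

By Fact~\ref{fact:classical}(e), there are $i<j$ such that $\partial C_i$ and $\partial C_j$ cobound a product in $V$. If $C_i$ and $C_j$ were disjoint, this product would be $S^3\setminus\Int(C_i\cup C_j)$, which is not contained in $V$. Hence $C_j\subset C_i$, and the product is $C_i\setminus\Int C_j$. So $H_1(C_j)\to H_1(C_i)$ is surjective. Since $C_j\subset N_{i+1}$, this contradicts the choice of $C_i$.

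\medskip
The property in Step~2 is invariant under isotopy. We may therefore assume that $X\subset\Int Y$ for a regular neighborhood $Y\subset\Int V$ of $N\cup\Gamma$. The manifold $Y$ is full, because a graph does not separate $S^3\setminus N$. Also, $H_1(N)$ injects into $H_1(Y)$. We call $(N,Y)$ a \emph{stable pair} in $V$.

\medskip\noindent
\emph{Step 3. If $(N,Y)$ is a stable pair and $N^*$ carries $X$ in $Y$, then the image of $H_1(N^*)$ in $H_1(Y)$ contains $H_1(N)$.}

By Step~1, applied in $Y$, we may assume that $N^*$ is reduced in $Y$. By Fact~\ref{fact:classical}(d), isotope $\partial N^*$ off the cocore disks of the $1$-handles of $Y$. These disks have their boundaries in $\partial Y$, so they now miss $N^*$. Cutting $Y$ along them leaves a collared copy of $N$ and some balls. No component of $N^*$ lies in a ball, since its boundary has positive genus and is $\pi_1$-injective in $Y$. We can thus isotope $N^*$ into $\Int N$ within $Y$.

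Now $\partial N^*$ is $\pi_1$-injective in $N$, hence in $V$. So $N^*$ is reduced in $V$ and carries $X$ in $V$. Step~2 gives the claim.

\medskip\noindent
\emph{Step 4. Every stable pair $(N_1,Y_1)$ has $N_1=\emptyset$.}

Using smaller and smaller full neighborhoods, choose stable pairs $(N_k,Y_k)$ with $Y_{k+1}\subset\Int Y_k$ and $\bigcap_kY_k=X$. Then $N_{k+1}$ carries $X$ in $Y_k$. By Step~3, every $c_1\in H_1(N_1)$ extends to a sequence $c_k\in H_1(N_k)\subset H_1(Y_k)$ with $c_{k+1}\mapsto c_k$. Alexander duality gives
\[
(c_k)_k\in\varprojlim H_1(Y_k)\cong\varprojlim H^1(S^3\setminus Y_k).
\]
The open sets $S^3\setminus Y_k$ exhaust $U$. By Milnor's exact sequence, the last group is a quotient of $H^1(U)=0$. Thus $H_1(N_1)=0$. A compact orientable $3$-manifold with a boundary component of positive genus has nonzero first homology, so $N_1$ is empty.

Consequently $Y_1$ is a regular neighborhood of a graph. Its component containing $X$ is the required handlebody.
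\end{proof}

Let $f\colon U\to\R^3$ be a smooth embedding and put $X'=S^3\setminus f(U)$. Lemma~\ref{lem:handlebody} applies to $X'$ as well. For a handlebody $Y$ with $X\subset\Int Y$, define
\[
Y'=f(Y\setminus X)\cup X'=S^3\setminus f(S^3\setminus Y).
\]
This is a compact connected manifold with boundary $f(\partial Y)$ and with $X'$ in its interior. We do not yet know that it is a handlebody.

\begin{lemma}[Transfer of null-homotopies]\label{lem:nilpotent}
Let $\gamma$ be a loop in $Y\setminus X$ that is null-homotopic in $Y$. Then every homomorphism from $\pi_1(Y')$ to a free group kills $f\circ\gamma$.
\end{lemma}
\begin{proof}
By Magnus's theorem, free groups are residually torsion-free nilpotent. It therefore suffices to treat a homomorphism $\rho\colon\pi_1(Y')\to Q$ with $Q$ finitely generated, torsion-free and nilpotent. Such a group has a central series with infinite cyclic factors. Hence there is a tower of principal circle bundles
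\[
B_n\to B_{n-1}\to\dots\to B_0=\{\mathrm{pt}\}
\]
in which $B_n$ is a $K(Q,1)$. Represent $\rho$ by a map $u\colon Y'\to B_n$, and put $v=u\circ f\colon Y\setminus X\to B_n$.

We claim that $v$ extends over $Y$ up to homotopy. Excision and the exact sequence of the pair $(S^3,U)$ give
\[
H^2(Y,Y\setminus X)\cong H^2(S^3,U)\cong H^1(U)=0.
\]
Replace $(Y,Y\setminus X)$ by a CW pair. Suppose that the projection of $v$ to $B_i$ has been extended over $Y$, which is trivially possible for $i=0$. Pull back the bundle $B_{i+1}\to B_i$ by this extension. The projection of $v$ to $B_{i+1}$ is a section over $Y\setminus X$. The only obstruction to extending this section is the relative Euler class, which lies in $H^2(Y,Y\setminus X)=0$. The claim follows by induction.

Since $\gamma$ contracts in $Y$, the loop $v\circ\gamma=u\circ f\circ\gamma$ contracts in $B_n$. Thus $\rho$ kills $f\circ\gamma$.
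\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

\begin{proof}[Proof of part (a)]
Let $f$ be a smooth embedding and $K\subset U$ a compact set. Apply Lemma~\ref{lem:handlebody} three times to choose
\begin{itemize}
\item a handlebody neighborhood $T_1$ of $X$ disjoint from $K$;
\item a handlebody neighborhood $T_2$ of $X'$ contained in $\Int T_1'$;
\item a handlebody neighborhood $T_3$ of $X$ disjoint from the compact set $f^{-1}(S^3\setminus\Int T_2)$.
\end{itemize}
Then $T_3\subset\Int T_1$ and $T_3'\subset T_2\subset T_1'$.

Put $P=T_1\setminus\Int T_3$. This is a connected subset of $U$ with $f(P)\subset T_1'$. By van Kampen's theorem, the kernel of $\pi_1(P)\to\pi_1(T_1)$ is normally generated by the meridians of $T_3$. Let $\gamma$ be one of them. The group $\pi_1(T_2)$ is free, so Lemma~\ref{lem:nilpotent}, applied to $\pi_1(T_3')\to\pi_1(T_2)$, shows that $f\circ\gamma$ contracts in $T_2$. It therefore contracts in $T_1'$. We conclude that
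\[
\ker\bigl(\pi_1(P)\to\pi_1(T_1)\bigr)\subset\ker\bigl(f_*\colon\pi_1(P)\to\pi_1(T_1')\bigr).
\]

Take disjoint disks that cut $T_1$ into a ball. Their boundaries lie in the left-hand kernel. By Dehn's lemma, the images of these curves under $f$ bound disjoint disks in $T_1'$. Cutting $T_1'$ along these disks gives a submanifold of $S^3$ bounded by a single sphere, which is a ball by Alexander's theorem.

Now extend $f$ from a collar of $\partial T_1$ over neighborhoods of the disks, and then over the remaining ball. The last step is possible because every diffeomorphism of $S^2$ extends over the $3$-ball \cite{Munkres}. We obtain a diffeomorphism $g$ of $S^3$ that equals $f$ on $S^3\setminus\Int T_1\supset K$. Both $g(\infty)$ and $\infty$ lie in the connected set $\Int T_1'$. After composing with a diffeomorphism supported there, $g$ fixes $\infty$. Hence $f$ is extendable.

A continuous injection $U\to\R^3$ is a homeomorphism onto an open set, by invariance of domain. It is therefore a locally uniform limit of smooth embeddings of $U$ \cite{Moise,Munkres}. Lemma~\ref{lem:closure} shows that it is approximable.
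\end{proof}

\begin{proof}[Proof of part (b)]
We use the implication (i)$\Rightarrow$(iii) of Theorem~\ref{thm:links}, which is proved independently in Appendix~\ref{app:links}.

Suppose $H_2(U)\ne0$. Then $X=S^3\setminus U$ is disconnected, so some closed connected surface $F\subset U$ separates a point $p\in X$ from $\infty$. An inversion centered at $p$, followed by a reflection, is an orientation-preserving embedding of $U$ that exchanges the two sides of $F$. Thus $U$ itself is not universal.

Suppose $H_2(U)=0$ and $H^1(U)=\operatorname{Hom}(H_1(U),\Z)\neq0$. The group $H_1(U)\cong\check H^1(X)$ is countable and torsion-free, so it is $\Z\oplus A$ with $A$ countable and torsion-free. Write $A$ as an increasing union of finitely generated free abelian groups. Realize the inclusions as the maps on $H^1$ induced by maps between finite wedges of circles. The inverse limit $X_0$ of these wedges is a continuum of dimension at most one with $\check H^1(X_0)\cong A$. It embeds in $\R^3$ by the Menger--N\"obeling theorem.

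Let $p$ be a highest point of $X_0$, and let $c$ be a round circle whose unique lowest point is $p$. Put $U_1=S^3\setminus(X_0\cup c)$, regarded as a subset of $S^3\setminus\{p\}\cong\R^3$. By Alexander duality, $U_1$ is a domain with the same homology groups as $U$. The twist $(\theta,z)\mapsto(\theta,e^{i\theta}z)$ of $S^3\setminus c\cong S^1\times\mathbb C$ restricts to an embedding of $U_1$ into $S^3\setminus\{p\}$. It changes the linking number of two small meridians of $c$, chosen away from $p$, from $0$ to $\pm1$. So $U_1$ is not universal.
\end{proof}

\section{Proof of Theorem~\ref{thm:links}}\label{app:links}

\subsection{Known facts}

\begin{fact}[Edwards and Kirby {\cite[Theorem~5.1]{EK}}]\label{fact:EK}
Let $K\subset U$ be compact, and let $K^+\subset U$ be a compact neighborhood of $K$. Every embedding $K^+\to U$ that is uniformly close enough to the inclusion agrees on $K$ with a compactly supported homeomorphism of $U$.
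\end{fact}

\begin{fact}[Relative Lickorish--Wallace theorem; see \cite{Roberts}]\label{fact:LW}
Two compact connected oriented $3$-manifolds with identified oriented boundaries are related, relative to the boundary, by surgery on a framed link in the interior.
\end{fact}

\begin{fact}[Positivity \cite{CFW}]\label{fact:CFW}
Let $F$ be a closed oriented surface. Consider the complex vector space with basis the compact oriented $3$-manifolds bounded by $F$, up to diffeomorphism relative to $F$. Extend $\langle A,B\rangle=A\cup_F(-B)$ sesquilinearly, with values in the vector space spanned by oriented diffeomorphism classes of closed $3$-manifolds. Then $\langle v,v\rangle=0$ implies $v=0$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:links}}
\begin{proof}
Lemma~\ref{lem:closure} gives (ii)$\Rightarrow$(i).

\emph{(i)$\Rightarrow$(iii).} Let $K\subset U$ be a compact neighborhood of the given link or surface. Choose a diffeomorphism $g$ of $\R^3$ close to $f$ on a compact neighborhood of $K$. By Fact~\ref{fact:EK}, $f^{-1}\circ g$ agrees on $K$ with a compactly supported homeomorphism $\phi$ of $U$. Extend $f\circ\phi^{-1}\circ f^{-1}$ by the identity outside $f(U)$. Then $(f\circ\phi^{-1}\circ f^{-1})\circ g$ is a homeomorphism of $\R^3$ that equals $f$ on $K$. It preserves orientation, so it preserves link types and outer sides.

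\emph{(iii)$\Rightarrow$(ii).} Let $M\subset U$ be a compact connected $3$-dimensional submanifold. Every compact subset of $U$ lies in such an $M$. We first extend $f|_M$ to a diffeomorphism of $S^3$.

Suppose that $\partial M$ is connected. Put $E=S^3\setminus\Int M$ and $E'=S^3\setminus\Int f(M)$, and identify their boundaries by $f$. Let $L\subset\Int M$ be a framed link, and let $M_L$ be the result of surgery on it. Applying (iii) to $L$ together with its push-offs shows that $L$ and $f(L)$ are isotopic as framed links in $S^3$. Surgery on them gives an orientation-preserving diffeomorphism
\[
E\cup M_L\cong E'\cup M_L.
\]
By Fact~\ref{fact:LW}, we can choose $L$ so that $M_L=-E$, and also so that $M_L=-E'$. Hence $\langle E,E\rangle=\langle E',E\rangle$ and $\langle E,E'\rangle=\langle E',E'\rangle$. It follows that $\langle E-E',E-E'\rangle=0$. By Fact~\ref{fact:CFW}, $f|_{\partial M}$ extends to a diffeomorphism $E\to E'$. By uniqueness of collars, we obtain a diffeomorphism of $S^3$ that equals $f$ near $M$.

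If $\partial M$ is disconnected, drill tunnels between its components to obtain a connected $M_0\subset M$ with connected boundary. Let $g_0$ be a diffeomorphism of $S^3$ that equals $f$ near $M_0$. The tunnels are regular neighborhoods of disjoint proper disks in $E_0=S^3\setminus\Int M_0$, which is full and hence irreducible. The embedding $g_0^{-1}\circ f$ is the identity near $M_0$, and it sends these disks to proper disks in $E_0$ with the same boundaries. By Fact~\ref{fact:classical}(d) and uniqueness of tubular neighborhoods, its restriction to the tunnels extends to a diffeomorphism of $E_0$ fixing the boundary. So $f|_M$ extends in this case too.

Let $g$ be the extension. The component of $S^3\setminus M$ containing $\infty$ is the outside of a single component $F$ of $\partial M$. By (iii), $g$ maps it to the outside of $f(F)$. Composing with a diffeomorphism supported there makes $g$ fix $\infty$.
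\end{proof}

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

\subsection{Known facts}
We use handle diagrams with the conventions of \cite{GS}. A dotted unknot denotes a $1$-handle. A $0$-framed unknot determines a $2$-sphere, and surgery on this sphere replaces the framing by a dot.

\begin{fact}[Eliashberg, Gompf, Lisca--Mati\'c; see {\cite[Chapter~11]{GS}}]\label{fact:stein}
Attach $2$-handles to $S^1\times D^3$ along a Legendrian link in standard form, each with framing $tb-1$, where $tb$ is the writhe minus the number of left cusps. The result is a Stein domain. In a Stein domain, a smoothly embedded sphere with nonzero homology class has self-intersection at most $-2$.
\end{fact}

\begin{fact}[Casson, Freedman]\label{fact:CF}
Let $Z$ be a compact simply connected smooth $4$-manifold. Let $A,B\subset\Int Z$ be smoothly embedded spheres with trivial normal bundles and $A\cdot B=\pm1$, such that surgery on either one gives a simply connected manifold. After a smooth isotopy of $B$, there is an open neighborhood $O\subset\Int Z$ of $A\cup B$ such that surgery on $A$ turns $O$ into a manifold homeomorphic to $\R^4$.
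\end{fact}

This is the middle-level construction of small exotic $\R^4$'s; see \cite[Section~9.3]{GS} and \cite{DF}. Finger moves make $Z\setminus(A\cup B)$ simply connected. One then adds Casson handles to a neighborhood of $A\cup B$, and these are topological $2$-handles by \cite{Freedman}. The references apply the construction to closed manifolds. It takes place in $\Int Z$ and does not use that the boundary is empty.

\subsection{Proof of Theorem~\ref{thm:four}}
\begin{proof}
\emph{Step 1. A link.}
Let $a\subset S^3$ be an unknot. In the complementary solid torus, let $b$ be the Mazur pattern, so that $a\cup b$ is the link defining the Akbulut cork. The knot $b$ is unknotted in $S^3$ and has linking number $\pm1$ with $a$. When $a$ is dotted, $b$ has a Legendrian diagram in standard form with $tb=1$; this is the diagram that makes the cork Stein \cite{AM}.

Above this diagram and disjoint from it, draw two strands running over the $1$-handle, with one crossing and no cusps. They form a Legendrian knot $k$ with $tb=1$. In $S^3$, $k$ is the closure of a two-strand braid with one crossing, so it is unknotted. The projections of $b$ and $k$ lie in disjoint concentric annuli, so $b\cup k$ is an unlink. Finally, let $\mu$ be a small meridian of $a$. All undotted curves below have framing $0$.

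\medskip\noindent
\emph{Step 2. Two manifolds with the same boundary.}
Let $W_0$ be given by $a\cup b\cup k$ with $a$ dotted, and $W_1$ by the same link with $b$ dotted. By Fact~\ref{fact:stein}, $W_0$ is Stein. In $W_1$, the knot $k$ bounds a disk missing $b$. Pushing this disk into the $1$-handlebody and adding the core of the $2$-handle on $k$ gives a smooth sphere $\Sigma\subset\Int W_1$. It meets the cocore of that handle once, so $[\Sigma]\ne0$ in $H_2(W_1)$.

\medskip\noindent
\emph{Step 3. Both lie in $S^4$ with the same complement.}
Attach a $2$-handle along $\mu$ to each $W_i$. In $W_0$ it cancels the $1$-handle $a$ and leaves the $0$-framed unlink $b\cup k$.

In $W_1$, slides over $\mu$ change crossings of $a$ with itself or with $k$. They change no framing except that of $a$. Since $a$ generates $\pi_1(S^3\setminus b)=\Z$, such slides turn $a$ into a small meridian of $b$. Then $a$ cancels $b$, leaving the $0$-framed unlink $k\cup\mu$.

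In both cases we obtain the boundary sum of two copies of $S^2\times D^2$. Attach the same two $3$-handles and one $4$-handle to the common boundary. By the Laudenbach--Po\'enaru theorem \cite[Section~4.4]{GS}, the resulting closed manifolds $S_0$ and $S_1$ are both diffeomorphic to $S^4$. They share the compact piece
\[
K=S_0\setminus\Int W_0=S_1\setminus\Int W_1.
\]
Every surface in $S_0$ has self-intersection zero. By Fact~\ref{fact:stein}, every smooth sphere in $S_0\setminus K$ is therefore null-homologous there. Thus
\begin{equation}\label{eq:nolink}
\text{no smooth sphere in $S_0\setminus K$ has nonzero linking number with a loop in $K$.}
\end{equation}
In $S_1$, on the other hand, Alexander duality gives a loop $\gamma\subset K$ that has nonzero linking number with $\Sigma$.

\medskip\noindent
\emph{Step 4. The domain and the map.}
Let $Z$ be given by $a\cup b$ without dots, and let $A,B\subset\Int Z$ be the two associated spheres. Then $A\cdot B=\pm1$. Surgery on $A$ and on $B$ gives contractible manifolds $C_0\subset W_0$ and $C_1\subset W_1$, respectively. By construction, $S_0\setminus\Int C_0=S_1\setminus\Int C_1$.

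Apply Fact~\ref{fact:CF}, and take a compact neighborhood $N\subset O$ of $A\cup B$ inside which both surgeries are performed. Let $N_i\subset\Int C_i$ be the surgered copies of $N$. We have a diffeomorphism
\[
S_0\setminus N_0\longrightarrow S_1\setminus N_1
\]
that is the identity on $K$. The set $N_0$ lies in an open subset of $\Int C_0$ homeomorphic to $\R^4$. In that subset, let $D\supset N_0$ be the image of a large closed round ball. Its boundary is bicollared, so $U=S_0\setminus D$ is homeomorphic to $\R^4$ by \cite{Brown}. Note that $K\subset U$.

Let $f\colon U\to S_1$ be the restriction of the diffeomorphism above. Choose $p\in D$ and $q\in N_1\setminus\Sigma$, and identify $S_0\setminus\{p\}$ and $S_1\setminus\{q\}$ smoothly with $\R^4$. Then $U$ is a domain of $\R^4$ and $f\colon U\to\R^4$ is a smooth embedding.

\medskip\noindent
\emph{Step 5. The map is not approximable.}
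Let $\varepsilon>0$ be the distance between $f(K)$ and $\Sigma$. Suppose that a smooth diffeomorphism $g$ of $\R^4$ satisfies $\sup_K\|g-f\|<\varepsilon$. The straight-line homotopy from $f|_K$ to $g|_K$ misses $\Sigma$. So $g(K)$ misses $\Sigma$, and $g(\gamma)$ has nonzero linking number with $\Sigma$. The smooth sphere $g^{-1}(\Sigma)$ then contradicts \eqref{eq:nolink}. By Lemma~\ref{lem:closure}, $f$ is not approximable.

Finally, any compact subset of $U$ lies in a topological ball $D_1\subset U$ with bicollared boundary. By \cite{Brown}, the closures of $S_0\setminus D_1$ and $S_1\setminus f(D_1)$ are balls. Coning from $p$ and $q$ extends $f|_{D_1}$ to a homeomorphism $S_0\to S_1$ taking $p$ to $q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:high}}\label{app:high}

\subsection{Lemmas and known facts}
Let $U\subset\R^d$, $d\ge5$, be diffeomorphic to the interior of a compact contractible smooth manifold $C$. Let $K_1\subset K_2\subset K_3\subset K_4\subset U$ be the complements of four successively thinner open collars of $\partial C$. For a smooth embedding $e\colon U\to\R^d$, the sets $S^d\setminus e(K_i)$ are connected, and the inclusions among them are homotopy equivalences. Write $G_e$ for their fundamental group, and $\iota$ for the inclusion of $U$.

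\begin{lemma}\label{lem:sandwich}
If a smooth embedding $f$ is approximable, then $G_f$ is trivial if and only if $G_\iota$ is trivial.
\end{lemma}
\begin{proof}
If a diffeomorphism $g$ of $\R^d$ is close enough to $f$ on $K_4$, then
\[
g(K_1)\subset f(K_2)\subset g(K_3)\subset f(K_4).
\]
The middle inclusion holds because $g|_{K_3}$ and $f|_{K_3}$ have the same degree $\pm1$ over each point of $f(K_2)$. Passing to complements, an isomorphism of $G_\iota$ factors through $G_f$, and an isomorphism of $G_f$ factors through $G_\iota$.
\end{proof}

\begin{fact}[Embeddings of groups]\label{fact:groups}
Let $\Gamma$ be a finitely presented group.
\begin{enumerate}[(a)]
\item $\Gamma$ embeds in a finitely presented acyclic group \cite{BDM}.
\item For each $w\in\Gamma\setminus\{1\}$, $\Gamma$ embeds in a finitely presented group that is normally generated by $w$ (Rabin's construction; see \cite[Section~3]{Miller}).
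\end{enumerate}
\end{fact}

\begin{fact}[Hausmann and Vogel \cite{HV}]\label{fact:HV}
Let $F$ be a smooth homology $n$-sphere with $n\ge5$, and let $\pi_1(F)\to G$ be a homomorphism to a finitely presented acyclic group. Then $F$ bounds a compact acyclic topological manifold over whose fundamental group the homomorphism extends.
\end{fact}

Fact~\ref{fact:HV} is the case $\pi_n(BG^+)=0$ of their identification of the bordism group of homology $n$-spheres over $BG$ with $\pi_n(BG^+)$.

\subsection{Proof of Theorem~\ref{thm:high}}
\begin{proof}
The double of $C$ is a homotopy sphere. Removing a point from its second half leaves a manifold diffeomorphic to $\R^d$ \cite{Stallings}. This gives an embedding $e$ of $U$ with $G_e=1$. By Lemma~\ref{lem:sandwich}, $U$ is not universal as soon as it also has an embedding with a nontrivial group.

For the first assertion, let $P$ be the presentation complex of $\langle s,t\mid(st)^2=s^3=t^5\rangle$. It is acyclic, and its fundamental group has order $120$. Embed $P$ piecewise linearly in $S^d$ with $\infty\in P$, and let $C$ be the complement of an open smooth regular neighborhood. By general position $C$ is simply connected, and by Alexander duality it is acyclic. So $U=\Int C$ is contractible, while $G_\iota=\pi_1(P)\ne1$.

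Now let $d\ge6$, and let $C$ be arbitrary. If $U$ is diffeomorphic to $\R^d$, it is universal by Fact~\ref{fact:source}. Otherwise $C$ is not a disk, and the $h$-cobordism theorem shows that $\pi=\pi_1(\partial C)$ is nontrivial. The group $\pi$ is perfect because $\partial C$ is a homology sphere. We construct an embedding with a nontrivial group.

By Facts~\ref{fact:groups}(a) and~\ref{fact:HV}, $\partial C$ bounds a compact acyclic manifold $Z_0$ such that $\pi$ injects into $\Gamma=\pi_1(Z_0)$. Fix $z\in\Int Z_0$. The pair $(Z_0\setminus\{z\},\partial C)$ has trivial homology, so the smooth structure of $\partial C$ extends over $Z_0\setminus\{z\}$ \cite{KS}.

By Fact~\ref{fact:groups}(b), embed $\Gamma$ in a finitely presented group $G_1$ normally generated by $\pi$. Then $G_1$ is perfect. Its universal central extension $G$ is finitely presented, and $H_1(G)=H_2(G)=0$. Since $Z_0$ is acyclic, $H_1(\Gamma)=H_2(\Gamma)=0$, so the embedding of $\Gamma$ lifts to $G$. The normal closure of $\pi$ in $G$ maps onto $G_1$. The quotient of $G$ by this normal closure is thus abelian and perfect, hence trivial.

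We change the fundamental group of $Z_0$ to $G$ by Kervaire's surgeries \cite{Kervaire}, performed in the interior and away from $z$. Add copies of $S^1\times S^{d-1}$ to make the map to $G$ surjective. Kill its kernel by finitely many surgeries on circles, preserving a spin structure. The second homology is now free, and it is spherical because $H_2(G)=0$. Represent a basis by disjoint embedded $2$-spheres, whose normal bundles are trivial by the spin condition, and perform surgery on them. The trace of all these surgeries is acyclic, so the resulting manifold $Z$ is acyclic by duality. It satisfies $\partial Z=\partial C$ and $\pi_1(Z)=G$.

The closed manifold $C\cup Z$ is a homology sphere. It is simply connected because $\pi$ normally generates $G$. By \cite{Stallings}, the smooth manifold $(C\cup Z)\setminus\{z\}$ is diffeomorphic to $\R^d$. The resulting embedding $e$ of $U$ has $G_e=G\ne1$. Hence $U$ is not universal.
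\end{proof}

\end{document}
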